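\documentclass[a4paper,english]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\E}{\mathbb{E}}

\allowdisplaybreaks

\title{Tight Bounds for Sketching Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the number $k(\alpha)$ of oblivious linear measurements needed to approximate a given unitarily invariant norm of an $n\times n$ matrix within a factor $\alpha$. Li and Woodruff (RANDOM, 2016) determined its order for the operator norm and the even Schatten norms, and Yang (2026) determined it up to polylogarithmic factors for the other Schatten norms at fixed accuracy. We determine it for every norm and every $\alpha$, up to a constant factor in the dimension and an arbitrarily small constant slack in the approximation:
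\[
c_\eta\, T((1+\eta)\alpha)^2\le k(\alpha)\le C\,T(\alpha)^2 .
\]
Here $T(\alpha)$ is a deterministic parameter of the norm. Roughly, it is the number of exterior powers of $A$ whose Frobenius norms, together with coarse estimates of the singular values, determine $\|A\|$ within a factor $\alpha$. The constants do not depend on the norm, on $n$ or on $\alpha$. The upper bound always uses the two-sided Gaussian sketch, so this one sketch is optimal among general linear sketches for all unitarily invariant norms at once. As an application, the Ky Fan $s$-norm requires $\Omega(n^2)$ measurements for every $s\le n^{1-\Omega(1)}$, improving the $\Omega(n^2/s^2)$ bound of Li and Woodruff to the optimal order.
\end{abstract}

\section{Introduction}

A \emph{general linear sketch} of dimension $k$ is a random linear map $L:\R^{n\times n}\to\R^k$, drawn independently of the input. It is an $\alpha$-approximation for a norm if some function of $L$ and $L(A)$ lies in $[\|A\|,\alpha\|A\|]$ with probability at least $2/3$, for each fixed $A$. We write $k(\alpha)$ for the least possible dimension. A \emph{bilinear sketch} has the special form $A\mapsto SAS'^T$. We consider \emph{unitarily invariant} norms, which are the norms that depend only on the singular values. They include the operator, Schatten and Ky Fan norms.

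These norms have been treated one at a time. Andoni and Nguyen~\cite{AN13} estimated large singular values from a bilinear sketch, which gives $k(\alpha)=O(n^2/\alpha^4)$ for the operator norm; see~\cite{SW23} for signed eigenvalues. Li, Nguyen and Woodruff~\cite{LNW14} estimated the Schatten $p$-norm for even $p$ with $O(n^{2-4/p})$ measurements. Li and Woodruff~\cite{LW16} proved that general linear sketches cannot improve on either bound. They also proved an $\Omega(n^2/s^2)$ lower bound for the Ky Fan $s$-norm when $s=O(\sqrt n)$, and later gave bilinear sketches for large approximation factors~\cite{LW17}. For $p$ not an even integer and fixed accuracy, Yang~\cite{Yang26} recently placed the sketching dimension of the Schatten $p$-norm between $n^2/(\log n)^{C}$ and $n^2/(\log n)^{c}$, for constants $C$ and $c$ depending on the parameters. The answer can therefore be sensitive both to the arithmetic of $p$ and to logarithmic factors.

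For vectors there is a general theory. B{\l}asiok et al.~\cite{BBCKY17} characterized the streaming complexity of every symmetric norm up to polylogarithmic factors. This suggests two questions for matrices. Which property of a unitarily invariant norm governs its sketching dimension? And is the optimality of bilinear sketches found in~\cite{LW16} special to the norms studied there?

\subsection{Our Contributions}

We answer both questions without losing logarithmic factors. The \emph{spectrum} of $A$ is the vector $x_1\ge\dots\ge x_n\ge0$ of its \emph{squared} singular values, and we write $\|A\|=\Phi(x)$. Let
\[
e_j(x)=\sum_{|I|=j}\prod_{i\in I}x_i=\|{\wedge^j}A\|_F^2,\qquad
\rho_i(x)=\Big(\frac1T\sum_{j=1}^n\min(x_i,x_j)\Big)^{1/2}.
\]
For an integer $T\geq1$, call two spectra $x$ and $y$ \emph{$T$-close} if
\[
\tfrac12e_j(y)\le e_j(x)\le2e_j(y)\quad(j\le T)\qquad\text{and}\qquad
|\sqrt{x_i}-\sqrt{y_i}|\le\rho_i(x)+\rho_i(y)\quad(i\le n).
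\]
Let $T(\alpha)$ be the least $T$ such that $\Phi(x)\le\alpha\Phi(y)$ for all $T$-close pairs. It is finite for $\alpha>1$, since $\rho_i(x)\le\sqrt{nx_i/T}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$, and for each $\eta>0$ a constant $c_\eta>0$, such that for every $n$, every unitarily invariant norm on $\R^{n\times n}$ and every $\alpha>1$,
\[
c_\eta\,T((1+\eta)\alpha)^2\le k(\alpha)\le C\,T(\alpha)^2.
\]
The upper bound is attained by $SAS'^T$, where $S$ and $S'$ are independent Gaussian matrices with $O(T(\alpha))$ rows.
\end{theorem}

In particular, if any linear sketch of dimension $k$ is an $\alpha$-approximation, then the two-sided Gaussian sketch of dimension $O_\eta(k)$ is a $(1+\eta)\alpha$-approximation (Corollary~\ref{cor:universal}). Only the decoder needs to know the norm.

A lower bound now requires only a pair of vectors. For example, take $y=(1,\dots,1)$ and $x=(R,1-\delta,\dots,1-\delta)$ with $\delta=(R-1)/(n-1)$. Then $e_j(x)/e_j(y)=(1-\delta)^{j-1}(1+(j-1)\delta)$, so the pair is $\lfloor n/(2R)\rfloor$-close. This recovers the bounds $\Omega(n^2/\alpha^4)$ and $\Omega(n^{2-4/p})$ of~\cite{LW16}. Another pair shows that the Ky Fan $s$-norm needs $\Omega(n^2)$ measurements for $s\le n^{1-\Omega(1)}$ (Corollary~\ref{cor:kyfan}).

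Our starting point is the Gaussian spiked model of~\cite{LW16}. We show that the acceptance probability of any test applied to a sketch is nearly a bounded analytic function of the strength of one spike. We then show that close spectra can be perturbed so that no such function separates them. There are two main obstacles. First, dense Gaussian noise of the strength used in~\cite{LW16} can overwhelm a general norm. We build the noise from the hard spectrum itself, and extract enough Gaussian noise from it by a potential argument. Second, the sketch of a spike has exponential tails, and truncating many spikes would cost a logarithm. We absorb the few coordinates responsible for these tails by an analytic change of variables.

Moment matching was used for sketching lower bounds in~\cite{LNW14,Yang26}. Poissonization, and the duality between estimators and hard pairs, come from the estimation of symmetric properties of distributions~\cite{Val11,VV11,WY16}. The potential argument is in the spirit of~\cite{BSS12,SV13}.

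\section{Preliminaries}

\subsection*{Notation.}
The letters $C,c$ denote positive absolute constants that may change from line to line; a subscript indicates dependence on a parameter. We write $|v|$ for the Euclidean norm, $s\wedge s'$ for the minimum, and $\bar x_i=x_i\wedge1$. A Gaussian matrix has i.i.d.\ $N(0,1)$ entries. We freely use Gaussian concentration for Lipschitz functions and the standard bounds on the extreme singular values of Gaussian matrices~\cite{Ver18}.

\subsection*{Singular values and matrix norms.}
By Ky Fan's dominance theorem~\cite[Chapter IV]{Bha97}, $\Phi(x)\le\Phi(y)$ whenever $\sum_{i\le l}\sqrt{x_i}\le\sum_{i\le l}\sqrt{y_i}$ for all $l$. We apply $\Phi$ to any finite list of nonnegative numbers by keeping its $n$ largest entries, padding with zeros if needed. This extends the norm to matrices of every size. Let $N_x(s)=\#\{i:x_i>s\}$. Since $\sum_{i\le l}\sqrt{x_i}=\int_0^\infty (l\wedge N_x(u^2))\,du$, we have the following.

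\begin{proposition}\label{prop:count}
If $a\ge1$ and $N_x(as)\le aN_y(s)$ for all $s>0$, then $\Phi(x)\le a^{3/2}\Phi(y)$.
\end{proposition}

\subsection*{Linear maps on matrices.}
Let $B$ be a linear map from $\R^{d\times d}$ to a Euclidean space, with rows $B_j\in\R^{d\times d}$. Put
\[
W(B)=\sum_jB_jB_j^T,\qquad W'(B)=\sum_jB_j^TB_j,\qquad \iota(B)=\max_{|p|=|q|=1}|B(pq^T)|.
\]
Both $W(B)$ and $W'(B)$ have trace $\|B\|_F^2$. Let $M_q$ be the matrix of $p\mapsto B(pq^T)$. The entries of $M_q^TM_q$ are quadratic forms in $q$, given by the $d\times d$ blocks of $B^*B$. Hence, for standard Gaussian $q$,
\begin{equation}\label{eq:fluct}
\E M_q^TM_q=W(B),\qquad \E\|M_q^TM_q-W(B)\|_F^2\le2\|B^*B\|_F^2.
\end{equation}

\subsection*{Distance between probability measures.}
We write $d_{TV}$ for the largest difference in the probability of an event. Let $\gamma$ be the standard Gaussian density on $\R^k$, extended analytically to $\CC^k$. The next bound is the second moment method of~\cite{IS03} with complex shifts. It follows from Cauchy--Schwarz and the identity $\int\gamma(z-Y)\overline{\gamma(z-Y')}/\gamma(z)\,dz=e^{\langle Y,Y'\rangle}$, where the inner product is Hermitian.

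\begin{proposition}\label{prop:second}
Let $Y\in\CC^k$ be random and bounded on an event $\EE$, and let $(Y',\EE')$ be an independent copy. Then $\|\E\one_\EE\gamma(\cdot-Y)\|_{L^1}^2\le\E\one_\EE\one_{\EE'}e^{\re\langle Y,Y'\rangle}$.
\end{proposition}

\begin{proposition}[{\cite[proof of Lemma 3]{LW16}}]\label{prop:mgf}
If $u,v$ are independent standard Gaussian vectors and $\|Q\|_{op}\le1/2$, then $\E e^{u^TQv}=\det(I-Q^TQ)^{-1/2}\le e^{\|Q\|_F^2}$.
\end{proposition}

\subsection*{Analytic functions.}
Let $\HH_K$ be the set of analytic functions on $\{|s|<K\}$ that are bounded by $1$ and real on the real axis. We use the two-constants theorem for a slit disc~\cite[Chapter 4]{Ran95}.

\begin{proposition}\label{prop:two}
Let $f$ be analytic with $|f|\le A_1$ on $\{|s|<R\}$, and suppose $|f|\le A_0\le A_1$ on $[0,R)$. Then $|f(s)|\le A_0(A_1/A_0)^{C\sqrt{|s|/R}}$.
\end{proposition}

\section{Sketching Upper Bound}

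Let $S$ be $t\times n$ with i.i.d.\ $N(0,1/t)$ entries, and put $\pi_j=\prod_{i<j}(1-i/t)$. Part (b) below is a variant of the estimate in~\cite{AN13}.

\begin{lemma}\label{lem:upper}
Let $t\ge CT$, and let $x$ and $x'$ be the spectra of $A$ and $SA$. With probability at least $0.9$, for all $j\le T$ and all $i$,
\begin{itemize}
\item[(a)] $|e_j(x')/\pi_j-e_j(x)|\le C\sqrt{T/t}\;e_j(x)$;
\item[(b)] $|\sqrt{x_i'}-\sqrt{x_i}|\le C\sqrt{T/t}\;\rho_i(x)$ and $\rho_i(x')\le C\rho_i(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We may take $A=\diag(\sqrt x)$ and ignore indices beyond its rank.

(a) Summing principal minors shows that $e_j(x')/(\pi_je_j(x))$ is the mean of $\xi_I=\det(S_I^TS_I)/\pi_{|I|}$ over a random $j$-set $I_j$, drawn with probability proportional to $\prod_{i\in I}x_i$. This is the law of independent Bernoulli variables conditioned on their sum being $j$. Such laws increase stochastically with $j$~\cite{Efr65}, so the sets can be coupled, independently of $S$, with $I_1\subset I_2\subset\cdots$. Along a fixed chain, $\xi_{I_j}$ is the product of independent variables $\chi^2_{t-i}/(t-i)$, $i<j$. It is thus a martingale with mean $1$ and second moment at most $e^{4T/t}$. Doob's inequality gives $\E\max_j|\xi_{I_j}-1|\le C\sqrt{T/t}$. Average over the chain and apply Markov's inequality.

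(b) Put $r_i=T\rho_i(x)^2/x_i\ge i$. The matrix $B=A(A^TA+x_iI)^{-1/2}$ has $\|B\|_{op}\le1$ and $\|B\|_F^2\le r_i$. The matrix deviation inequality~\cite[Section 9.1]{Ver18} gives $\sup_{|v|\le1}\big||SBv|-|Bv|\big|\le C(\sqrt{r_i}+u)/\sqrt t$ with probability $1-2e^{-u^2}$. Take $u=3\sqrt i$ and a union bound over $i$. Then
\[
\big||SAv|-|Av|\big|\le C\sqrt{r_i/t}\,\big(|Av|+\sqrt{x_i}\,|v|\big)\qquad\text{for all $v$ and $i$},
\]
and the min-max theorem gives the first claim. For the second, $T\rho_i(x')^2=ix_i'+\sum_{j>i}x_j'$, which vanishes for $i>t$. For $i\le t$ the first claim gives $ix_i'\le CT\rho_i(x)^2$. Also $\sum_{j>i}x_j'\le\sum_{j>i}x_j|S_j|^2\le4\sum_{j>i}x_j$ for all $i\le t$, except with probability $te^{-t/2}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $T=T(\alpha)$, let $t$ be a large constant multiple of $T$, and let $\hat x$ be the spectrum of $SAS'^T$. Call a spectrum $y$ consistent if $e_j(\hat x)/\pi_j^2$ is within a factor $\sqrt2$ of $e_j(y)$ for all $j\le T$, and $|\sqrt{\hat x_i}-\sqrt{y_i}|\le\rho_i(y)$ for all $i$. By Lemma~\ref{lem:upper}, applied on each side, the spectrum of $A$ is consistent with probability at least $0.8$. Any two consistent spectra are $T$-close. The supremum of $\Phi$ over the consistent spectra therefore lies in $[\|A\|,\alpha\|A\|]$.
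\end{proof}

\section{Sketches of Spiked Matrices}\label{sec:spike}

All input matrices in this section are $d\times d$, and no bound depends on $d$. For a list $\omega=(s_i)$ of nonnegative numbers let
\[
X(\omega)=\sum_i\sqrt{s_i}\,u_iv_i^T,
\]
where the $u_i,v_i$ are independent standard Gaussian vectors. Fix a list $\beta\in(0,1]^r$ with sum $\tau\geq 1$ that is \emph{smooth}, meaning that $\beta_i\le(1+6/\tau)\beta_{i+1}$ for $i<r$. Fix also $b\in(0,1]$ and an integer $m\ge1$. Our noise is
\begin{equation}\label{eq:noise}
Z=\sqrt{\tau\beta_r}\,G+X_1+\dots+X_7 .
\end{equation}
The terms are independent, $G$ is a Gaussian matrix, $X_1,\dots,X_5$ are copies of $X(\beta)$, and $X_6,X_7$ are copies of $X(b,\dots,b)$ with $m$ entries. The dense term may be extremely weak. We first show that $X_1$ and $X_2$ make up for this.

\begin{lemma}\label{lem:whiten}
Let $L$ have $k\le c\tau^2$ orthonormal rows. Conditioned on the right vectors of $X_1$ and the left vectors of $X_2$, the vector $L(\sqrt{\tau\beta_r}G+X_1+X_2)$ is $N(0,\Gamma)$, where $\E\tr\Gamma^{-2}\le Ck/\tau^2$.
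\end{lemma}
\begin{proof}
Let $M_v$ and $M'_u$ be the matrices of $p\mapsto L(pv^T)$ and $q\mapsto L(uq^T)$. Then
\[
\Gamma=\tau\beta_rI+\sum_i\beta_i\big(M_{v_i}M_{v_i}^T+M'_{u_i}M_{u_i}'^T\big).
\]
We add the terms in the order $i=r,\dots,1$. Let $R$ be the inverse of the current sum, let $\varphi=\tr R^2$, and let $\varphi^+$ be its value after adding a term of weight $w$. We claim that
\begin{equation}\label{eq:step}
\E\varphi^+\le\varphi-\frac{w\varphi^{3/2}}{16\sqrt k}\qquad\text{if }w\sqrt\varphi\le1.
\end{equation}

Change basis so that $R=\diag(r_l)$, and let $L_l$ be the rows of $L$. Put $H_j=M_v^TR^jM_v$, $W=W(R^{1/2}L)$ and $W'=W'(R^{1/2}L)$. Adding only $wM_vM_v^T$ gives an inverse $R_v\preceq R$, and the Woodbury identity yields
\[
\tr R_v^2\le\tr RR_v=\varphi-w\tr\big(H_3(I+wH_1)^{-1}\big).
\]
By \eqref{eq:fluct}, $\xi=w\|H_1-W\|_F$ has $\E\xi^2\le2$, and $I+wH_1\preceq(1+\xi)(I+wW)$. The variable $Y=\tr(H_3(I+wW)^{-1})$ is a nonnegative quadratic form in $v$, so $\E Y^2\le3(\E Y)^2$. Two applications of Cauchy--Schwarz give
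\[
\E\frac{Y}{1+\xi}\ge\frac{(\E Y)^2}{\E Y(1+\xi)}\ge\frac14\E Y=\frac14\sum_lr_l^3\langle L_l,(I+wW)^{-1}L_l\rangle .
\]
The same holds on the other side with $W'$, and $\varphi^+$ is at most the average of the two one-sided values.

Let $\mathcal M$ be the operator on matrices that is diagonal in the product of the eigenbases of $W$ and $W'$, with entries $\lambda_i(W)\wedge\lambda_j(W')$. Then $\|\mathcal M\|_F^2\le\tr W\tr W'=(\tr R)^2\le k\varphi$. So the numbers $a_l=1+w\langle L_l,\mathcal ML_l\rangle$ have $|a|\le2\sqrt k$. By Jensen and Cauchy--Schwarz,
\[
\varphi-\E\varphi^+\ge\frac w8\sum_lr_l^3\langle L_l,(I+w\mathcal M)^{-1}L_l\rangle
\ge\frac w8\sum_l\frac{r_l^3}{a_l}\ge\frac w8\cdot\frac{\varphi^2}{\sum_lr_la_l}\ge\frac{w\varphi^{3/2}}{16\sqrt k}.
\]
This proves \eqref{eq:step}.

For general $w$, monotonicity lets us apply \eqref{eq:step} with $w\wedge\varphi^{-1/2}$. For every fixed $\psi\ge w$ it follows that
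$\E\varphi^+\le\varphi-\frac{w}{16\sqrt k\,\psi}(\varphi-\psi^{-2})$.
Hence $\E\varphi\le2\psi^{-2}$ implies $\E\varphi^+\le2(\psi+w/(64\sqrt k))^{-2}$. Apply this at step $i$ with $\psi_i=\beta_r+\sum_{j>i}\beta_j/(64\sqrt k)$. Smoothness and $k\le c\tau^2$ give $\psi_i\ge\beta_i$, and initially $\varphi\le\beta_r^{-2}$. Finally, $\psi_0\ge\tau/(64\sqrt k)$.
\end{proof}

After multiplying by $\Gamma^{-1/2}$, the sketch becomes a map $\LL$ observed with noise $g\sim N(0,I_k)$. We write $P=\LL^*\LL$ throughout. A few rank-one directions may still carry little noise, and we use $X_3$ to repair them.

\begin{lemma}\label{lem:repair}
If $\|P\|_F\le1$ and $\tr P\le\tau$, then there is $\Gamma'\succeq I$ such that
\[
\iota(\Gamma'^{-1/2}\LL)\le3\tau^{-1/64},\qquad d_{TV}\big(g+\LL X_3,\ \Gamma'^{1/2}g+\LL X_3\big)\le C\tau^{-1/8}.
\]
\end{lemma}
\begin{proof}
Let $|\phi|\le1$ and $F(A)=(\phi*\gamma)(\LL A)$. The gradient of $\phi*\gamma$ has norm at most $1$, and its Hessian has Frobenius norm at most $\sqrt2$. We first show that
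\begin{equation}\label{eq:shift}
|\E\partial_{pq^T}F(X_3)|\le C\tau^{-1/4}\qquad\text{for unit vectors }p,q.
\end{equation}
Write $X_3=\sum_i\sqrt{\beta_i}u_iv_i^T$ and $z=\sum_i\beta_i(u_iu_i^T-I)p$. Gaussian integration by parts in the $v_i$ gives
\[
\E[(p^TX_3q)F(X_3)]=\tau\E\partial_{pq^T}F(X_3)+\E\partial_{zq^T}F(X_3),
\]
and the left side is at most $\sqrt\tau$ in absolute value. Define $M_q$ from $\LL$, and let $\Pi$ project onto the eigenvectors of $M_q^TM_q$ with eigenvalue above $\tau^{-1/2}$. Since $\|M_q^TM_q\|_F\le1$, we have $\|M_q\Pi\|_F^2\le\sqrt\tau$. Since $\E zz^T\preceq2\tau I$, the component $\Pi z$ contributes at most $\sqrt2\,\tau^{3/4}$ to the last term.

For the other component, integrate by parts in the $u_i$. With $(o_l)$ an orthonormal basis of $\ker\Pi$ and $w=\sum_i\beta_i^{3/2}\langle p,u_i\rangle v_i$, its contribution equals $\E\sum_l\partial_{o_lw^T}\partial_{o_lq^T}F(X_3)$. In absolute value this is at most
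\[
\sqrt2\,\E\|M_w(I-\Pi)M_q^T\|_F\le\sqrt2\,\tau^{-1/4}\sqrt{\tau\tr P}\le\sqrt2\,\tau^{3/4}.
\]
This proves \eqref{eq:shift}. Apply it to translates of $\phi$ and integrate. We find that adding a fixed matrix $E$ to $X_3$ moves the law of $g+\LL X_3$ by at most $C\tau^{-1/4}$ times the nuclear norm of $E$.

Let $\ell=\lceil\tau^{1/16}\rceil$, and let $U,V$ be spanned by the top $\ell$ eigenvectors of $W(P),W'(P)$. Take $E$ to be $\ell^{1/4}$ times a standard Gaussian element of $U\otimes V$, and let $\Gamma'$ be the covariance of $g+\LL E$. The expected nuclear norm of $E$ is at most $\ell^2$, which gives the bound on $d_{TV}$. On $U\otimes V$ the map $\Gamma'^{-1/2}\LL$ has norm at most $\ell^{-1/4}$. For unit $p\perp U$ and unit $q$,
\[
|\LL(pq^T)|^4\le\|P(pq^T)\|_F^2\le p^TW(P)p\le1/\ell,
\]
and similarly if $q\perp V$. Every $pq^T$ splits into three terms of these types.
\end{proof}

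The next lemma says that the large deviations of a sketched spike come from few coordinates. It is related to the chaos bounds of Lata{\l}a~\cite{Lat06}, and has a short direct proof.

\begin{lemma}\label{lem:tail}
Let $J\ge1$ be an integer, and suppose $\|B\|_F^2\le\theta$, $\|B^*B\|_F\le\theta/J$ and $\iota(B)^2\le\theta/J^2$. Let $p,q$ be independent standard Gaussian vectors on subspaces orthogonal to the top $J$ eigenvectors of $W(B)$ and $W'(B)$, respectively. Then $|B(pq^T)|^2\le C\theta$ with probability at least $1-3e^{-J}$.
\end{lemma}
\begin{proof}
Restrict $B$ to the product of the two subspaces, so that $W,W'\preceq(\theta/J)I$. Each of the following steps fails with probability at most $e^{-J}$, by Gaussian concentration. First, $\|M_q\|_F=|W'^{1/2}q|\le C\sqrt\theta$. Second, $\E\|M_q\|_{op}^2\le3\theta/J$ by \eqref{eq:fluct}, and $\|M_q\|_{op}$ is $\iota(B)$-Lipschitz in $q$, so $\|M_q\|_{op}\le C\sqrt{\theta/J}$. Third, $|M_qp|\le\|M_q\|_F+\sqrt{2J}\|M_q\|_{op}$.
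\end{proof}

We now come to the central estimate. The radius of analyticity in it does not shrink as the error $e^{-J/4}$ decreases, and this is why no logarithm is lost.

\begin{lemma}\label{lem:spike}
Let $\eps\le c$, $\|P\|_F\le\eps$ and $\tr P\le\eps^2\tau$. Let $J\ge0$ be an integer with
\[
J^3\le\eps^2mb^2,\qquad J\le\eps\tau,\qquad J\,\iota(\LL)\le\sqrt\eps .
\]
For measurable $\phi:\R^k\to[0,1]$ and fresh standard Gaussian vectors $u,v$, put
\[
h(s)=\E\phi\big(g+\LL(X_4+X_5+X_6+X_7+\sqrt s\,uv^T)\big).
\]
Then there is $h_0\in C\cdot\HH_{c/\eps}$ with $|h(s)-h_0(s)|\le Ce^{-J/4}(\eps s)^3$ for $0\le s<c/\eps$.
\end{lemma}
\begin{proof}
We write $s=\sigma^2$.

\emph{Step 1: there is a cubic polynomial within $C(\eps s)^4$ of $h(s)$ for all $s\ge0$.}
Let $\EE_l$ be the event $l\le\|P(uv^T)\|_F/\eps<l+1$. We have $\E\|P(uv^T)\|_F^2\le\eps^2$, so Gaussian hypercontractivity gives $\Pr(\EE_l)\le Ce^{-cl}$. The contribution of $\EE_l$ to $h$ is an even entire function of $\sigma$, and hence entire in $s$. By Propositions~\ref{prop:second} and~\ref{prop:mgf}, it is at most $2\Pr(\EE_l)^{1/2}$ in modulus for $|s|\le1/(2\eps(l+1))$. It obeys the same bound for real $s\ge0$. By Cauchy's estimates, its Taylor coefficients of order $i\le3$ are at most $Ce^{-cl}\eps^i$, and the remainder is at most $Ce^{-cl}(\eps s)^4$ for all $s\geq0$. Now sum over $l$.

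\emph{Step 2: if $J\ge1$, there is an analytic $H_J$ on $\{|s|<c/\eps\}$ with $|H_J|\le e^{CJ}$, and with $|h-H_J|\le Ce^{-J}$ on $[0,c/\eps)$.}

Let $\LL_{\rm top}$ be $\LL$ followed by the projection onto its top $J^2$ left singular vectors. Put $P_{\rm rest}=P-\LL^*\LL_{\rm top}$, so that $\|P_{\rm rest}\|_{op}\le\eps/J$. Lemma~\ref{lem:tail} applies to each of
\begin{equation}\label{eq:three}
(B,\theta)=(\LL,\eps^2\tau),\qquad(\LL_{\rm top},\eps J),\qquad(P_{\rm rest},\eps^2).
\end{equation}
Let $U_0$ be spanned by the top $J$ eigenvectors of the three matrices $W(B)$, define $V_0$ likewise from the $W'(B)$, and let $U_1,V_1$ be the orthogonal complements. Subscripts $0$ and $1$ on vectors denote components in these spaces. Condition on $u_0=|u_0|a$ and $v_0=|v_0|\tilde a$, where $a,\tilde a$ are unit vectors.

We isolate one rank-one term from each noise matrix. Write $X_4=FG_4^T$, where $F$ has columns $\sqrt{\beta_i}u_i$ and $G_4$ is Gaussian. Complete $a$ to an orthonormal basis of $U_0$ and consider the corresponding rows of $F$. Let $\lambda o$, with $|o|=1$ and $\lambda\geq0$, be the component of the row $F^Ta$ orthogonal to the other such rows. Then
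\[
X_4=F(I-oo^T)G_4^T+(\lambda a+w)q^T .
\]
Here $q=G_4o$ is standard Gaussian and independent of $F$ and of the first term. Given the rows of $F$ in $U_0$, the vector $w$ is a standard Gaussian on $U_1$ times a scalar in $[0,1]$. Since $\E\lambda^2\ge\tau-3J$, concentration gives $\lambda^2\ge\tau/4$ except with probability $e^{-J}$.

The same construction for $X_6$ gives a term $(\sqrt{b\xi}\,a+w')q'^T$. By rotational invariance, $\xi$ is a $\chi^2$ variable with $m-\dim U_0+1$ degrees of freedom, independent of everything else. Treat $X_5$ and $X_7$ in the transposed way. The argument of $\LL$ becomes
\begin{equation}\label{eq:five}
\sigma uv^T+(\lambda a+w)q^T+(\sqrt{b\xi}\,a+w')q'^T+p(\tilde\lambda\tilde a+\tilde w)^T+p'\big((b\tilde\xi)^{1/2}\tilde a+\tilde w'\big)^T+X_{\rm rem}.
\end{equation}
The variables $u_1,v_1,p,p',q,q',\xi,\tilde\xi$ are independent of each other and of all the other variables here.

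Substitute $\xi=\zeta-\Delta$ with $\Delta=\sigma^2|u_0|^2/b$. If $\pi$ is the density of $\xi$, this amounts to drawing $\zeta$ from $\pi$ and inserting the weight $\pi(\zeta-\Delta)/\pi(\zeta)$. The first three terms of \eqref{eq:five} contribute $a([v_1,q_1,q_1']z_\sigma)^T$ to the block $U_0\otimes V_1$, where
\[
z_\sigma=\Big(\sigma|u_0|,\ \lambda,\ \sqrt{b\zeta-\sigma^2|u_0|^2}\Big)^T,\qquad z_\sigma^Tz_\sigma=|z_0|^2 .
\]
For real $\sigma$, the matrix
\[
O_\sigma=I+S+\frac{S^2}{1+z_\sigma^Tz_0/|z_0|^2},\qquad S=\frac{z_0z_\sigma^T-z_\sigma z_0^T}{|z_0|^2},
\]
is the rotation taking $z_\sigma$ to $z_0$. Replace $[v_1,q_1,q_1']$ by $[v_1,q_1,q_1']O_\sigma$. This preserves the law, makes the block $U_0\otimes V_1$ independent of $\sigma$, and affects no other block except $U_1\otimes V_1$. Do the same with $\tilde\xi$ and $[u_1,p_1,p_1']$. Call the resulting matrix $X_\sigma$. Note that $X_0$ does not involve $u_1$ or $v_1$.

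Let $\EE$ be the following event in the new variables. It does not depend on $\sigma$.
\begin{itemize}
\item The vectors $u_0,v_0,p_0',q_0'$ have norm at most $C\sqrt J$, and $\lambda^2,\tilde\lambda^2\ge\tau/4$.
\item Both $\zeta$ and $\tilde\zeta$ are within $C\sqrt{mJ}$ of $m$.
\item The conclusion of Lemma~\ref{lem:tail} holds for the three maps in \eqref{eq:three} and the $25$ pairs in $\{u_1,p_1,p_1',w,w'\}\times\{v_1,q_1,q_1',\tilde w,\tilde w'\}$.
\end{itemize}
Now let $\sigma$ be complex with $|\sigma|^2<c/\eps$. When $|u_0|\le C\sqrt J$ we have $|\Delta|\le CJ/(\eps b)\le C\sqrt{m/J}$. So for real $\sigma$, the event $\EE$ has probability at least $1-Ce^{-J}$ under the weighted law. Since $m\ge J/\eps^2$, we have $|(\log\pi)'|\le C\sqrt{J/m}$ on the complex disc of radius $C\sqrt{mJ}$ about $m$. Thus on $\EE$ both weights are analytic in $\sigma$ and bounded by $C$.

Also $|z_\sigma-z_0|\le2|\sigma||u_0|$ on $\EE$. So $O_\sigma$ is analytic and $\|O_\sigma-I\|_{op}\le C|\sigma|\sqrt{J/\tau}\le1$. Consequently
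\[
X_\sigma-X_0=\sigma u_1v_1^T+E_{11}+E_{00}.
\]
Here $E_{11}$ is a combination of the $25$ rank-one products above, with coefficients at most $C(1+|\sigma|)|\sigma|\sqrt{J/\tau}\le C\eps^{-1}\sqrt{J/\tau}$. The matrix $E_{00}$ is a sum of three rank-one matrices of norm at most $C|\sigma|J$. Using $\EE$ for $E_{11}$ and $\iota(\LL)\le\sqrt\eps/J$ for $E_{00}$, we get
\[
\LL(X_\sigma-X_0)=Y_1+Y_2,\qquad Y_1=\sigma\LL(u_1v_1^T),\qquad|Y_2|\le C\sqrt J\ \text{ on }\EE .
\]

Fix all variables except $u_1,v_1$, and let a hat denote an independent copy of these two. Split
\[
\langle Y_1+Y_2,\hat Y_1+\hat Y_2\rangle=\tfrac12\langle Y_1+2Y_2,\hat Y_1\rangle+\tfrac12\langle Y_1,\hat Y_1+2\hat Y_2\rangle+\langle Y_2,\hat Y_2\rangle .
\]
Proposition~\ref{prop:second} and Cauchy--Schwarz give
\begin{equation}\label{eq:L1}
\|\E\one_\EE\gamma(\cdot-Y_1-Y_2)\|_{L^1}^2\le e^{CJ}\E\one_\EE\exp(\hat u_1^TQ\hat v_1),
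\end{equation}
where
\[
Q=|\sigma|^2P_{\rm rest}(u_1v_1^T)+\LL^*y,\qquad y=|\sigma|^2\LL_{\rm top}(u_1v_1^T)+2\re(\bar\sigma Y_2).
\]
On $\EE$ the first term of $Q$ has Frobenius norm at most $C|\sigma|^2\eps$, and $|y|\le C|\sigma|\sqrt J$. Moreover $\|\LL^*y\|_{op}\le\iota(\LL)|y|$ and $\|\LL^*y\|_F\le\sqrt\eps\,|y|$. If the constant in $|\sigma|^2<c/\eps$ is small enough, then $\|Q\|_{op}\le1/2$ and $\|Q\|_F^2\le CJ$. By Proposition~\ref{prop:mgf}, \eqref{eq:L1} is at most $e^{CJ}$.

The weighted expectation of $\one_\EE\int\phi(z)\gamma(z-\LL X_\sigma)\,dz$ is therefore analytic in $\sigma$ and bounded by $e^{CJ}$. For real $\sigma$ of either sign, it is real and within $Ce^{-J}$ of $h(\sigma^2)$. Its even part defines $H_J(\sigma^2)$.

\emph{Step 3: conclusion.}
Step 2 applies to every $j=1,\dots,J$ in place of $J$. Put $H_0=0$. The difference $H_j-H_{j-1}$ is at most $e^{Cj}$ on the disc and at most $Ce^{-j}$ on its positive radius. By Proposition~\ref{prop:two}, it is at most $Ce^{-j/2}$ for $|s|<2R$, where $R=c'/\eps$ and $c'$ is a smaller absolute constant. Summing over $j$ gives $|H_J|\le C$ there.

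Put $t=s/R\in[0,1]$ and $\vartheta=e^{-J/4}$. Then $|h-H_J|\le C\vartheta^4$. By Step 1, $h-H_J=\sum_{i\le3}a_it^i+O(t^4)$ for some reals $a_i$. This cubic is $O(\vartheta^4)$ on $[0,\vartheta]$, so $|a_i|\le C\vartheta^{4-i}$. Let $h_0=H_J+a_0+a_1t+a_2t^2$. Considering $t\le\vartheta$ and $t\ge\vartheta$ separately gives $|h-h_0|\le C\vartheta t^3$.
\end{proof}

The following theorem passes from one spike to many. It plays the role that Theorem 4 plays in~\cite{LW16}.

\begin{theorem}\label{thm:tv}
For all $\delta\in(0,1)$ and $K,K'\ge1$ there are $\eps_0,\tau_0>0$ with the following property. Suppose $\tau\ge\tau_0$ and $mb^2\le6\tau$. Let $\nu,\nu'$ be finite measures on $[0,\infty)$ of equal mass, whose difference is supported in $[0,K/2]$ and satisfies
\[
\sup_{h\in\HH_K}\int h\,d(\nu-\nu')\le\delta,\qquad\int s^3\,d|\nu-\nu'|\le K'(1+mb^2).
\]
Let $\omega$ consist of fixed numbers $s_1,\dots,s_{m_0}$ and a Poisson process of intensity $\nu$. Define $\omega'$ likewise from $s_i'$ and $\nu'$, where for each $i$ either $s_i=s_i'$ or $s_i,s_i'\le\delta K/(2m_0)$. Then every linear map $L$ of rank $k\le\eps_0\tau^2$ satisfies
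\[
d_{TV}\big(L(Z+X(\omega)),\ L(Z+X(\omega'))\big)\le C\delta .
\]
\end{theorem}
\begin{proof}
Choose $\eps$ small in terms of $\delta,K,K'$, then $\eps_0=c\delta\eps^2$, then $\tau_0$ large. We may assume that $L$ has orthonormal rows. Condition as in Lemma~\ref{lem:whiten}. Except with probability $\delta$, the map $\LL=\Gamma^{-1/2}L$ has $\|P\|_F\le\eps$, and so $\tr P\le\eps\sqrt k\le\eps^2\tau$. Apply Lemma~\ref{lem:repair} and replace $\LL$ by $\Gamma'^{-1/2}\LL$. This only decreases $P$, and costs at most $\delta$ in total variation. It remains to compare $\E f(\omega)$ with $\E f(\omega')$, where $0\le\phi\le1$ and
\[
f(\omega)=\E\big[\phi\big(g+\LL(X_3+\dots+X_7+X(\omega))\big)\,\big|\,\omega\big].
\]

Let $M=mb^2$. Take $J=0$ if $M\le\eps^{-5/2}$, and $J=\lceil4\log M\rceil$ otherwise. In the second case $\eps^2M\ge M^{1/5}\ge J^3$. The other two conditions of Lemma~\ref{lem:spike} hold because $J\le C\log\tau$ and $\tau\ge\tau_0$. In both cases $e^{-J/4}\eps^3(1+M)\le2\sqrt\eps$. For any fixed list $\omega_*$, the lemma applies to $h(s)=f(\omega_*\cup\{s\})$, after absorbing $X_3$ and $X(\omega_*)$ into $\phi$. It gives
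\[
\Big|\int f(\omega_*\cup\{s\})\,d(\nu-\nu')(s)\Big|\le C\delta+CK'\sqrt\eps\le C\delta .
\]
Let $\omega_t$ have Poisson intensity $t\nu+(1-t)\nu'$ and the fixed entries of $\omega$. The total mass does not depend on $t$, so
$\frac{d}{dt}\E f(\omega_t)=\E\int f(\omega_t\cup\{s\})\,d(\nu-\nu')(s)$.
Changing the intensity therefore costs $C\delta$. By Lemma~\ref{lem:spike} and Cauchy's estimate, changing one $s_i$ to $s_i'$ costs $C\delta/m_0$.
\end{proof}

\section{Sketching Lower Bound}

We consider pairs of spectra $x,y$ satisfying
\begin{equation}\label{eq:det}
\Big|\sum_i\log(1+zx_i)-\sum_i\log(1+zy_i)\Big|\le2\qquad\text{for all }z\in[0,1].
\end{equation}
Write $\Delta(\psi)=\sum_i(\psi(x_i)-\psi(y_i))$. For an integer $N\geq1$, put $z_l=(N+l)/(2N)$ and $Q_N(s)=\prod_{l=1}^N(1+z_ls)$.

\begin{lemma}\label{lem:rational}
Assume \eqref{eq:det}. If $\psi'=p/Q_N$ for a polynomial $p$ of degree less than $N$, then $|\Delta(\psi)|\le C^N\max_{|s|\le2}|p(s)|$. In particular, $\sum_i\bar x_i^{\,j}\le C(1+\sum_i\bar y_i^{\,j})$ for $j=1$ and $j=3$.
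\end{lemma}
\begin{proof}
By partial fractions, $\psi(s)=\psi(0)+\sum_lc_l\log(1+z_ls)$, where
\[
c_l=\frac{p(-1/z_l)}{z_l\prod_{i\ne l}(1-z_i/z_l)}.
\]
The product has modulus at least $(l-1)!\,(N-l)!/(2N)^{N-1}\ge C^{-N}$. For the last claim take $p=s^{j-1}$, $N=j+1$ and $\psi(0)=0$. Then $\psi(s)$ is within a constant factor of $(s\wedge1)^j$.
\end{proof}

Condition \eqref{eq:det} does not control $\Delta(h)$ for all $h\in\HH_K$. We show that it does after a truncation at a random level and a small perturbation.

\begin{lemma}\label{lem:balance}
For $\eta\in(0,1/10)$ there is $K_1=K_1(\eta)\ge1$ such that the following holds for every $\delta>0$ and all $K\ge K_0(\eta,\delta)$. Assume \eqref{eq:det}. Then there are a random variable $\theta\in[0,K_1]$ with $\Pr(\theta<1)\le\eta$, and probability measures $\mu_i$ on $[0,x_i\wedge K_1]$ and $\mu_i'$ on $[0,y_i\wedge K_1]$, such that
\[
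\Lambda_i=\Law(x_i\wedge\theta)+\eta\mu_i-\Law(y_i\wedge\theta)-\eta\mu_i'
\]
satisfies $\sum_i\int h\,d\Lambda_i\le\delta$ for all $h\in\HH_K$.
\end{lemma}
\begin{proof}
The admissible choices of $\Law(\theta),\mu_i,\mu_i'$ form a weakly compact convex set, and the sum is continuous and affine in this choice and in $h$. By the minimax theorem~\cite{Sio58}, it suffices to make a choice for each $h$ separately. We fix constants $w\ll K_1\ll K_2\ll K$ in this order, the first three depending only on $\eta$.

Each $\Lambda_i$ has mass zero, so we may drop the constant term and take $h=\sum_{i\ge1}h_is^i\ne0$ with $|h_i|\le K^{-i}$. Let $j$ maximize $|h_j|K_2^j$. Let $p$ be the Taylor polynomial of $h$ of degree $2j$, and put $\|p\|_s=\sum_{i\le2j}|h_i|s^i$. For $s\le K_1$, the choice of $j$ gives
\begin{equation}\label{eq:taylor}
\max_{[0,s]}|h-p|\le2(K_1/K_2)^{j+1}\|p\|_s .
\end{equation}
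Let $p_{\rm av}(s)=s^{-1}\int_0^sp$ and $p_1=p+\eta p_{\rm av}$. By expansion in Legendre polynomials, the coefficients of a polynomial $q$ of degree at most $2j$ have absolute sum at most $C_1^j\int_0^1|q|$, for an absolute constant $C_1$. So $p_{\rm av}(s)$ is at distance at least $C_1^{-j}\|p\|_s$ from both the minimum and the maximum of $p$ on $[0,s]$. Let $s^-$ and $s^+$ be the first points attaining these. If $K_2/K_1$ is large enough, \eqref{eq:taylor} gives
\begin{equation}\label{eq:slack}
\begin{aligned}
h(s)+\eta h(s^-)&\le p_1(s)-\tfrac\eta2C_1^{-j}\|p\|_s,\\
h(s)+\eta h(s^+)&\ge p_1(s)+\tfrac\eta2C_1^{-j}\|p\|_s .
\end{aligned}
\end{equation}

Let $w\ge4$ be an integer with $e^{-w/2}\le\eta$, and put $N=4jw$. Let $\chi(s)$ be the probability of at least $4j$ successes in $N$ independent trials with success probabilities $1/(1+z_ls)$. It decreases from $1$ to $0$. Hoeffding's inequality and a union bound give
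\[
\chi(1)\ge1-e^{-N/8}\ge1-\eta,\qquad\chi(s)\le(2ew/s)^{4j}.
\]
Also, $\chi Q_N$ is a polynomial of degree at most $N-4j$, bounded by $3^N$ on $|s|\le2$. Let $\theta\in[0,K_1]$ have $\Pr(\theta>s)=\chi(s)$ for $s<K_1$. Let $\mu_i$ and $\mu_i'$ be the laws of $(x_i\wedge\theta)^-$ and $(y_i\wedge\theta)^+$.

Put $\psi(s)=\int_0^sp_1'\chi$, so that $\E p_1(s\wedge\theta)=\psi(s\wedge K_1)$. We have $|p_1'(s)|\le4j\|p\|_1s^{2j-1}$ for $s\ge1$. So if $K_1$ is large enough, then for $s>K_1$,
\[
|\psi(s)-\psi(K_1)|\le2\|p\|_1(2ew)^{4j}K_1^{-2j}\le\tfrac\eta4C_1^{-j}\|p\|_1\le\tfrac\eta2C_1^{-j}\E\|p\|_{s\wedge\theta}.
\]
The slack in \eqref{eq:slack} covers this error, and hence $\sum_i\int h\,d\Lambda_i\le\Delta(\psi)$. Finally, $|h_i|K_2^i\le(K_2/K)^j$ for all $i$, so $|p_1'|\le C(K_2/K)^j$ on $|s|\le2$. Lemma~\ref{lem:rational} gives $\Delta(\psi)\le(C^wK_2/K)^j$, which is at most $\delta$ for large $K$.
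\end{proof}

We can now turn a pair of spectra into a pair of hard distributions on $n\times n$ matrices.

\begin{theorem}\label{thm:pair}
Let $0<\eta\le c$. Let $x,y$ be spectra of length $n$ satisfying \eqref{eq:det} and
\begin{equation}\label{eq:head}
x_i\le(1+\eta)\max(y_i,1),\qquad y_i\le(1+\eta)\max(x_i,1)\qquad\text{for all }i.
\end{equation}
If $\Phi(x)>(1+C\eta)\alpha\Phi(y)$, then $k(\alpha)\ge c_\eta(\sum_i\bar y_i)^2$.
\end{theorem}
\begin{proof}
Since $k(\alpha)\ge1$, we may assume that $\sum_i\bar y_i$, and hence $n$, exceeds any given function of $\eta$. Below, $o(1)$ refers to this limit. Put
\[
d=\lceil\eta n\rceil,\qquad D=\lceil\eta^{-3}\rceil,\qquad r=\lfloor\eta n/(7D)\rfloor,\qquad\delta=c/D .
\]

\emph{The noise.} Let $\ell=\frac12\sum_{i\le r}\bar y_i$, so that $\ell\ge c_\eta\sum_i\bar y_i$. Define
\[
\sqrt{\beta_i}=\frac1\ell\sum_{j\le i}\Big(1-\frac1\ell\Big)^{i-j}\sqrt{\bar y_j}\qquad(i\le r).
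\]
The vector $\sqrt\beta$ is a combination of truncated shifts of $(\sqrt{\bar y_j})_{j\le r}$, with nonnegative weights of sum at most $1$. Thus $\beta_i\le1$, $\Phi(\beta)\le\Phi(y)$ and $\tau\le2\ell$. For $i\ge\ell$ we have $\beta_i\ge(1-1/e)^2\bar y_i$, so $\tau\ge\ell/3$. Since $\beta_{i+1}\ge(1-1/\ell)^2\beta_i$, the list is smooth. By Chebyshev's sum inequality, $\sqrt{\beta_r}\le r^{-1}\sum_{j\le r}\sqrt{y_j}$, and therefore $\sqrt{\beta_r}\,\|I_n\|\le(n/r)\Phi(y)$.

Let $i_*$ maximize $i\bar y_i^2$, and put $b=\bar y_{i_*}$ and $m=\lceil i_*r/n\rceil\le i_*\wedge r$. The list of $m$ copies of $b$ is dominated by $y$, and $mb^2\le2\ell\le6\tau$. From $\bar y_i^2\le1\wedge(i_*b^2/i)$ and Lemma~\ref{lem:rational} we get
\begin{equation}\label{eq:third}
\sum_i(\bar x_i^3+\bar y_i^3)\le C(1+i_*b^2)\le C_\eta(1+mb^2).
\end{equation}

\emph{The spikes.} Choose $m_0=m_0(\eta)$ so that a rate-one Poisson process $\Pi$ satisfies $|\Pi(u)-u|\le\eta(u+m_0)$ for all $u\ge0$ with probability $0.99$. Apply Lemma~\ref{lem:balance} with a constant $K=K(\eta)\ge Cm_0K_1/\delta$. Define
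\[
x_i^\theta=x_i\wedge\max(y_i,\theta),\qquad y_i^\theta=y_i\wedge\max(x_i,\theta).
\]
These two numbers are equal if $\theta\le x_i\wedge y_i$, and otherwise they are $x_i\wedge\theta$ and $y_i\wedge\theta$. For $\theta\ge1$, \eqref{eq:head} gives $x_i^\theta\le x_i\le(1+\eta)x_i^\theta$, and likewise for $y$. Let $\omega$ consist of the values of $x_1^\theta,\dots,x_{m_0}^\theta$ at $\theta=1$, together with a Poisson process of intensity
\[
\nu=(1-4\eta)\sum_{i>m_0}\big(\Law(x_i^\theta)+\eta\mu_i\big).
\]
Define $\omega'$ and $\nu'$ likewise from $y_i^\theta$ and $\mu_i'$. Then $\nu-\nu'=(1-4\eta)\sum_{i>m_0}\Lambda_i$. For $h\in\HH_K$, each omitted $\Lambda_i$ contributes at most $CK_1/K$, so
\begin{equation}\label{eq:balanced}
\sup_{h\in\HH_K}\int h\,d(\nu-\nu')\le2\delta .
\end{equation}
Moreover,
\[
(1-5\eta)\big(N_x((1+\eta)s)-m_0\big)_+\le\nu((s,\infty))\le\big(N_x(s)-m_0\big)_+ .
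\]
By the choice of $m_0$, with probability $0.99$ we have $(1-6\eta)N_x((1+\eta)s)\le N_\omega(s)\le(1+\eta)N_x(s)$ for all $s$. Proposition~\ref{prop:count} then gives $\Phi(\omega)=(1\pm C\eta)\Phi(x)$. The same holds for $\omega'$ and $y$.

\emph{The matrices.} Gaussian spikes are nearly orthogonal only when there are few of them, so we work in blocks. Distribute the Poisson points of $\omega$ uniformly at random among lists $\omega_1,\dots,\omega_D$, and put the fixed entries in $\omega_1$. These lists are independent. For a small constant $\kappa=\kappa(\eta)$, form independent $d\times d$ matrices
\[
A_j=X(\omega_j)+\kappa(X_1+\dots+X_7),
\]
with fresh noise in each. Let $\Sigma$ be the diagonal matrix of the $n$ largest singular values of $\bigoplus_jA_j$. The hard input is
\[
A=O\Sigma O'+\kappa\sqrt{\tau\beta_r}\,G,
\]
where $O,O'$ are Haar orthogonal and $G$ is Gaussian, all independent and $n\times n$. Define $A'$ from $\omega'$ with the same noise parameters.

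With probability $1-o(1)$, every $\omega_j$ has at most $2\eta^2d$ entries, and the singular values of $X(\omega_j)/d$ are within a factor $1\pm C\eta$ of the square roots of those entries. With the same probability each noise matrix $X_l/d$ has norm at most $9\Phi(y)$, and $\|G\|_{op}\le3\sqrt n$. So all the noise together has norm at most $C_\eta\kappa d\,\Phi(y)$, which we make at most $\eta d\,\Phi(y)$. Thus each of
\begin{equation}\label{eq:gap}
\|A\|\ge(1-C\eta)d\,\Phi(x),\qquad\|A'\|\le(1+C\eta)d\,\Phi(y)
\end{equation}
holds with probability at least $0.98$.

\emph{Indistinguishability.} Fix a linear map $L$ of rank at most $k$, and change the blocks from $\omega_j$ to $\omega_j'$ one at a time. Both intensities have mass at most $(1-3\eta)n$, and the noise in all the blocks has total rank at most $7Dr\le\eta n$. So with probability $1-o(1)$, the blocks other than $A_j$ have total rank at most $n-d$. Condition on such blocks. Then $O\Sigma O'$ has the law of $O(A_j\oplus\Sigma')O'$, for a fixed diagonal matrix $\Sigma'$ of size $n-d$. Condition also on $O$, $O'$ and the entries of $O^TGO'^T$ outside the leading $d\times d$ block. The sketch is now an affine function, of rank at most $k$, of $Z+X(\omega_j/\kappa^2)$, with $Z$ as in \eqref{eq:noise}.

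Apply Theorem~\ref{thm:tv} with radius $K/\kappa^2$ to the dilations of $\nu/D$ and $\nu'/D$ by $\kappa^{-2}$. The two integral conditions follow from \eqref{eq:balanced} and \eqref{eq:third}, with $K'$ depending only on $\eta$. Before dilation, corresponding fixed entries differ only when both are at most $1\le\delta K/(2m_0)$. Hence if $k\le\eps_0\tau^2$,
\[
d_{TV}(L(A),L(A'))\le D(C\delta+o(1))\le1/10 .
\]
On the other hand, by \eqref{eq:gap} and the assumed gap, an $\alpha$-approximation distinguishes $A$ from $A'$ with advantage at least $1/3-0.04$, for some fixed value of its randomness. Therefore $k(\alpha)>\eps_0\tau^2\ge c_\eta(\sum_i\bar y_i)^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We may assume $\eta\le1$ and $T:=T((1+\eta)\alpha)-1\ge1$. There are $T$-close spectra with $\Phi(x)>(1+\eta)\alpha\Phi(y)$. Let $\eta'=c\eta$. If $x$ and $y$ together had at most $\eta'^2T$ nonzero entries, then $\rho_i(x)\le\eta'\sqrt{x_i}$ and $\rho_i(y)\le\eta'\sqrt{y_i}$, contradicting the gap. So we can rescale both spectra by a common factor to get
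\[
\sum_i(\bar x_i+\bar y_i)=\eta'^2T .
\]
Now $\rho_i(x)^2\le\eta'^2\max(x_i,1)$, and likewise for $y$. This gives \eqref{eq:head} with parameter $5\eta'$.

For $z\in[0,1]$, the probability distribution $j\mapsto z^je_j(x)/\prod_i(1+zx_i)$ has mean $\sum_izx_i/(1+zx_i)\le T/2$. At least half of its mass is on $j\le T$, so
\[
\prod_i(1+zx_i)\le2\sum_{j\le T}z^je_j(x)\le4\prod_i(1+zy_i).
\]
By symmetry \eqref{eq:det} holds. Lemma~\ref{lem:rational} gives $\sum_i\bar y_i\ge c\eta'^2T-1$. Theorem~\ref{thm:pair} and $k(\alpha)\geq1$ complete the proof.
\end{proof}

\begin{corollary}[Optimality of the Gaussian bilinear sketch]\label{cor:universal}
For each $\eta>0$ there is $C_\eta$ with the following property. Let $S,S'$ be independent Gaussian matrices with $\lceil C_\eta\sqrt k\rceil$ rows. For each $A$, with probability at least $0.8$, the sketch $SAS'^T$ yields a $(1+\eta)\alpha$-approximation simultaneously for all pairs of a unitarily invariant norm and a factor $\alpha$ with $k(\alpha)\le k$.
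\end{corollary}
\begin{proof}
Every such pair has $T((1+\eta)\alpha)\le\sqrt{k/c_\eta}$. Run the upper bound with $T=\lceil\sqrt{k/c_\eta}\rceil$. Its success event does not depend on the norm.
\end{proof}

\begin{corollary}[Ky Fan norms]\label{cor:kyfan}
Fix $\alpha>1$ and $\delta>0$. For $1\le s\le n^{1-\delta}$, approximating the sum of the $s$ largest singular values within a factor $\alpha$ requires sketching dimension $\Omega(n^2)$.
\end{corollary}
\begin{proof}
Let $R=5\alpha^2$ and $J=\lfloor\delta\log n/\log(16R)\rfloor$. With $P_j$ the Legendre polynomials shifted to $[0,1]$, put $p(u)=\sum_{j\le J}(2j+1)P_j(R)P_j(u)$. Then $\int_0^1pq=q(R)$ for every polynomial $q$ of degree at most $J$. Since $|P_j(R)|\le(4R)^j$, we have $|p|\le(16R)^J\le n/s$ on $[0,1]$.

Consider the measure with density $n-sp$ on $[0,1]$ and an atom of mass $s$ at $R$, and the measure with density $n$ on $[0,1]$. Both are nonnegative, and their moments of orders $0,\dots,J$ agree. Dilate them by $\lambda/R$, where $\lambda=\frac14(16R)^{-1/\delta}$. For $z\in[0,1]$, their integrals of $\log(1+zu)$ then differ by at most $2n\lambda^{J+1}\le1/2$. Cut each measure into $n$ consecutive pieces of unit mass, and let $x$ and $y$ list the right endpoints. As the integrand is monotone, this changes each integral by at most $\lambda$.

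So \eqref{eq:det} holds, and \eqref{eq:head} holds because all entries are below $1$. The Ky Fan $s$-norms have ratio at least $\sqrt R>2\alpha$, and $\sum_i\bar y_i\ge n\lambda/(2R)$. Apply Theorem~\ref{thm:pair} with a small absolute $\eta$.
\end{proof}

\section{Conclusion}

The sketching dimension of a unitarily invariant norm is governed by one deterministic parameter, and one bilinear sketch attains it for all such norms. Our constant $c_\eta$ deteriorates as $\eta\to0$, so Theorem~\ref{thm:main} does not give sharp dependence on a vanishing error, such as the $d^2/\epsilon^2$ bound of~\cite{LW16}. Our decoder is also not claimed to be efficient. A characterization valid at every accuracy, and a polynomial-time decoder given an oracle for the norm, are left open.

\begin{thebibliography}{99}

\bibitem{AN13} A.~Andoni and H.~L. Nguyen. Eigenvalues of a matrix in the streaming model. In \emph{SODA}, 2013.

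\bibitem{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem{Bha97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{BBCKY17} J.~B{\l}asiok, V.~Braverman, S.~R. Chestnut, R.~Krauthgamer, and L.~F. Yang. Streaming symmetric norms via measure concentration. In \emph{STOC}, 2017.

\bibitem{Efr65} B.~Efron. Increasing properties of P\'olya frequency functions. \emph{Ann. Math. Statist.}, 36(1), 1965.

\bibitem{IS03} Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.

\bibitem{Lat06} R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Ann. Probab.}, 34(6), 2006.

\bibitem{LNW14} Y.~Li, H.~L. Nguyen, and D.~P. Woodruff. On sketching matrix norms and the top singular vector. In \emph{SODA}, 2014.

\bibitem{LW16} Y.~Li and D.~P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. In \emph{APPROX/RANDOM}, 2016. Corrected version: arXiv:2202.09797.

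\bibitem{LW17} Y.~Li and D.~P. Woodruff. Embeddings of Schatten norms with applications to data streams. In \emph{ICALP}, 2017.

\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8(1), 1958.

\bibitem{SV13} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\eps$ moments. \emph{Ann. Probab.}, 41(5), 2013.

\bibitem{SW23} W.~Swartworth and D.~P. Woodruff. Optimal eigenvalue approximation via sketching. In \emph{STOC}, 2023.

\bibitem{VV11} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.

\bibitem{Val11} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J. Comput.}, 40(6), 2011.

\bibitem{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

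\bibitem{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62(6), 2016.

\bibitem{Yang26} L.~F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

\end{thebibliography}

\end{document}
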